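# Small Bias Probes Cannot Keep a Model Confidential

Claude

*Autonomous unpublished manuscript*

## Abstract

Ajarra and Basu (2026) propose to protect an audited classifier by showing the auditor only *probes*: functions of the model's decisions on a few individuals drawn from a coupling of the protected groups. We show that, for linear classifiers on smooth populations, no choice of probe, coupling or noise gives lasting information-theoretic protection unless a probe reads about $1/\varepsilon$ decisions, where $\varepsilon$ is the accuracy of the audit.

Take any adaptive, randomized audit whose probes read at most $r$ decisions each. We construct a passive attacker who reads $\tilde O(d)$ transcripts and recovers a $d$-parameter model, to any constant resolution, up to $\tilde O(1+r\varepsilon d)$ bits. The attack succeeds for every weight vector and for most thresholds in any range over which the disparity varies. Both the number of transcripts and the critical arity $1/\varepsilon$ are optimal up to logarithmic factors.

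The proof rests on a theorem valid for every VC class: an audit that tells two models apart also discloses, for at least one of them, where they differ.

## 1 Introduction

A fairness auditor needs one number from a model, and the model owner would like to disclose nothing else. Membership queries serve the owner badly, since they are the standard tool for model extraction (Lowd and Meek, 2005; Tramèr et al., 2016). Ajarra and Basu (2026) therefore change the interface. Their auditor draws a tuple from a coupling of the protected groups and sees only a fixed operator applied to the decisions on that tuple. One of their central questions is whether auditing can be made confidential in this way.

Their evidence leaves the question open. They prove that choosing a smallest identifying set of queries is NP-hard, but an attacker does not need a smallest set. Their particular operator returns pairwise differences, so any nonzero answer reveals every label in the tuple.

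The framework, however, allows many repairs. The owner could return parities, hashes or noisy counts. The coupling could be designed so that unwanted information cancels. The operator could change from round to round. This raises three questions.

> **Q1:** Does any combination of probe, coupling and noise measure disparity accurately while keeping the model confidential?
>
> **Q2:** How many decisions must a confidential probe aggregate, and how many audits can a model survive with smaller probes?
>
> **Q3:** What does a probe audit disclose about a model from an arbitrary class?

Counting bits does not answer Q1. An ideal audit that releases only the rounded disparity can be repeated forever, because it releases the same bits each time. We must show that small probes cannot imitate it, and we must do so without knowing what their answers mean.

Our argument compares two models whose thresholds differ slightly. The audit must tell them apart, and it can do so only at probes containing an individual between the two thresholds. At a probe that separates them, any forecaster of the answers is wrong about one of the two models. A Bayesian forecaster is wrong only $\tilde O(d)$ times in a whole audit. Its errors therefore point to the decision boundary.

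### 1.1 Related Work

**Fairness auditing.** Yan and Zhang (2022) introduced query-efficient and manipulation-proof auditing, and Godinot et al. (2024) related its difficulty to model capacity. Both work with membership queries. Hamman et al. (2023) show that bias queries leak protected attributes, which concerns the data rather than the model. The closest work is Ajarra and Basu (2026), from which we take the probe interface and the role of the coupling.

**Model extraction.** Attacks are known for labels and confidence scores (Lowd and Meek, 2005; Tramèr et al., 2016) and for gradient explanations (Milli et al., 2019). Halfspaces can also be learned from label proportions of Gaussian bags (Brahmbhatt et al., 2023). Each of these results treats a given interface. Ours covers every interface of small arity, including one designed with the attack in mind. Cryptographic audits (Shamsabadi et al., 2023) compute jointly on the whole model and lie outside this setting.

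**Techniques.** We use the mistake-bound viewpoint of Littlestone (1988), standard Hellinger bounds for Bayes mixtures (Yang and Barron, 1999; Zhang, 2006), and the estimator of Yatracos (1985). A query algorithm that distinguishes two inputs must read a position where they differ, which is the basis of sabotage complexity (Ben-David and Kothari, 2018). Here we must single out such a position among very many, with a loss governed by the entropy of the class. Our count of candidates follows the pattern of Karger's (1993) count of small cuts. The protocols in Section 3.3 resemble ascending auctions, whose privacy is studied by Feigenbaum et al. (2010).

### 1.2 Summary of contributions

- **Boundary leakage for every class.** If an audit separates two models, then for one of them the attacker can sample their disagreement region with probability $\tilde\Omega(1/(rd))$, however small that region is (Theorem 3.1). For random forests this exposes split values (Corollary 3.1).
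- **Extraction of linear classifiers.** From $\tilde O(d)$ honest transcripts, the attacker determines the weights up to $\tilde O(1+r\varepsilon d)$ bits, out of $\Theta(d)$ (Theorem 3.2 and Corollary 3.2).
- **Matching protocols.** On a Gaussian instance, an audit of arity two survives $\tilde\Omega(d)$ runs, and an audit of arity $O(\sigma/\varepsilon)$ survives $e^{\Omega(\sigma)}$ runs (Theorem 3.3).

Our attacker is not computationally efficient. The results concern the information that transcripts contain.

## 2 Problem Formulation: Probe Audits and Their Transcripts

The instance space $\mathcal Z$ is partitioned into $k$ protected groups with laws $\mathcal D_1,\dots,\mathcal D_k$. Write $\bar{\mathcal D}=\frac1k\sum_a\mathcal D_a$. The model $h:\mathcal Z\to\{0,1\}$ belongs to a class $\mathcal H$ of VC dimension at most $d$, where $d\ge1$. Its multi-group disparity is
$$\mu(h)=\max_{a,a'}\big(\mathbb E_{\mathcal D_a}h-\mathbb E_{\mathcal D_{a'}}h\big).$$
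All maps are assumed measurable.

> **Interaction protocol for a probe audit.**
> - **Setup.** Public randomness $\omega$, which includes any unlabeled pool, is drawn independently of $h$.
> - **Rounds $1,\dots,N$.** Using $\omega$ and the earlier answers, the auditor names a set $S$ of at most $r$ individuals and a channel from $\{0,1\}^S$ to a finite alphabet. The owner applies the channel to $h|_S$, with fresh private randomness, and returns the result.
> - **Report.** The auditor outputs $\hat\mu$.

Shorter audits are padded with constant probes. The *transcript* consists of $\omega$ and the answers, and $\mathbb P_h$ denotes its law.

**Definition 2.1 (Probe audit).** The audit has *arity* $r$ and *size* $N\ge2$ if it follows this protocol and, for every $h\in\mathcal H$ and $A\subseteq\mathcal Z$,
$$\mathbb P_h(\text{some probed individual lies in }A)\le N\,\bar{\mathcal D}(A).\tag{1}$$
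It is *$\varepsilon$-accurate* if $\mathbb P_h(|\hat\mu-\mu(h)|\le\varepsilon)\ge0.9$ for every $h\in\mathcal H$.

**Remark 2.1.** Condition (1) says that the probed individuals come from the population. It holds with $N=kn$ when they are selected from $n$ cross-group tuples, whatever the coupling. It still holds if individuals are reused or the coupling is changed adaptively. The channel may depend on the features of the individuals and on the public history. The cross-group queries of Ajarra and Basu are the special case of one deterministic channel of arity $k$.

The attacker knows the protocol, the class and the group laws. It reads independent transcripts of honest audits of one model and makes no queries of its own. It outputs a list of candidates. The logarithm of the list size measures what remains hidden, as in the identity leakage of Ajarra and Basu.

We use accuracy only through the implication
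$$|\mu(h)-\mu(h')|>2\varepsilon\quad\Longrightarrow\quad \mathrm{TV}(\mathbb P_h,\mathbb P_{h'})\ge0.8.\tag{2}$$
Our attacks therefore apply to other audited properties as well.

**Notation.** A *node* is a prefix $v=(\omega,y_1,\dots,y_t)$ of a transcript. It is *internal* if its depth $t$ is less than $N$. A sum over nodes means the expectation over $\omega$ of the sum over answer strings.

At an internal node, $S_v$ is the probed set and $M_v^h$ is the law of the next answer. This law depends on $h$ only through $h|_{S_v}$. Let $P_h(v)$ be the probability of the answers in $v$ given $\omega$.

For a distribution $\pi$ on finitely many models, put $P_\pi=\sum_f\pi(f)P_f$. The Bayesian forecast is $M^\pi_v(y)=P_\pi(vy)/P_\pi(v)$, defined arbitrarily when $P_\pi(v)=0$. If each of $f,f'$ is a model or such a mixture, let
$$\ell_v(f,f')=\tfrac12\sum_y\Big(\sqrt{M_v^f(y)}-\sqrt{M_v^{f'}(y)}\Big)^2\in[0,1].$$
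This squared Hellinger distance satisfies
$$\ell_v(f,f'')\le2\ell_v(f,f')+2\ell_v(f',f'').\tag{3}$$
Finally, $\Lambda^g_\pi(v)=\sum_{u\prec v}\ell_u(g,\pi)$ is the loss accumulated over the strict prefixes of $v$.

**Organization.** Section 3.1 treats general classes, Section 3.2 linear classifiers, and Section 3.3 the matching protocols. Appendices A, B and C contain the corresponding proofs.

## 3 What Probe Audits Disclose

### 3.1 Boundary Leakage for Every Hypothesis Class

Fix $\kappa=10^{-4}$. The attacker first fits a model that reproduces the transcripts.

**Lemma 3.1 (Proxies).** There is a finite $\mathcal H_0\subseteq\mathcal H$ with $D:=\ln|\mathcal H_0|=O(d\log N)$ and the following property. For every $h\in\mathcal H$, from $O(d\log N+\log(1/\delta))$ transcripts one can find, with probability at least $1-\delta$, a model $g\in\mathcal H_0$ with $\mathrm{TV}(\mathbb P_g,\mathbb P_h)\le\kappa$.

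We call any such $g$ a *proxy* of $h$. A proxy need not resemble $h$ as a classifier. Indeed, the purpose of a confidential interface is to admit many very different proxies.

For an integer $m\ge1$, set
$$\lambda=\ln(100N)+\frac{D}{2m},\qquad\theta=\frac1{7200\,r\lambda},\qquad\xi=\frac14(100N)^{-(m-1)}.$$

> **Algorithm 1: Locate.** Input: a model $g\in\mathcal H_0$.
> 1. Draw $J$ uniformly from $\{0,\dots,m-1\}$. Simulate $J$ independent audits of $g$. Cut each at an independent uniform depth in $\{0,\dots,N-1\}$, obtaining nodes $v_1,\dots,v_J$.
> 2. Let $\pi(f)\propto\prod_{i\le J}P_f(v_i)$ for $f\in\mathcal H_0$.
> 3. Return the measure on $\mathcal Z$ given by
> $$Q_{g,\pi}(A)=\frac1{9\lambda}\sum_{\substack{v\text{ internal}\\ \Lambda^g_\pi(v)\le8\lambda}}P_g(v)\,\ell_v(g,\pi)\,\frac{|S_v\cap A|}{r}.$$

The measure weights each probed individual by the forecaster's error at that probe. We say that $g$ *locates* a set $A$ if Algorithm 1 gives $Q_{g,\pi}(A)\ge\theta$ with probability at least $\xi$.

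**Theorem 3.1 (Boundary leakage).** Consider any audit of arity $r$ and size $N$, and any $m\ge1$.

1. Every output $Q$ of Algorithm 1 satisfies $Q(A)\le\min\{1,N\bar{\mathcal D}(A)\}$ for all $A$.
2. Let $h,h'\in\mathcal H$ satisfy $\mathrm{TV}(\mathbb P_h,\mathbb P_{h'})\ge0.8$, and let $\Delta=\{h\ne h'\}$. Then every proxy of $h$ locates $\Delta$, or every proxy of $h'$ locates $\Delta$.

The attacker sees transcripts of only one model. The other model appears only in the analysis.

For $m=1$, the measure $Q$ is determined by the proxy, and $\theta=\Omega(1/(rd\log N))$ regardless of the mass of $\Delta$. A larger $m$ removes the factor $d$ gradually, at the price of guessing $O(m\log N)$ bits.

**Corollary 3.1 (Trees and forests).** Let $\mathcal H$ consist of decision trees or forests, let the audit be $\varepsilon$-accurate, and fix $\gamma>0$. From $O(d\log N+\log(1/\delta))$ transcripts, an attacker can list $O(rd\log N)$ values per feature with the following guarantee. Suppose $h,h'\in\mathcal H$ differ by moving one split value by at most $\gamma$, and their disparities differ by more than $2\varepsilon$. Then, for at least one of the two models, the list contains a value within $2\gamma$ of that split with probability at least $1-\delta$.

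*Proof.* Take $m=1$. For feature $i$, list a maximal set of values $c$, pairwise more than $2\gamma$ apart, with $Q\{|x_i-c|\le\gamma\}\ge\theta$. These strips are disjoint, so there are at most $1/\theta$ of them. The strip around either model's split value contains $\Delta$. Apply (2), Theorem 3.1 and Lemma 3.1. ∎

**Remark 3.1 (Secret keys).** Suppose the channels also depend on a long-term secret key from a finite set $\mathcal K$. The proofs apply unchanged to pairs (model, key), with $h$ and $h'$ sharing their key and with $D$ increased by $\ln|\mathcal K|$. This covers persistent noise and pseudorandom masks generated from the key.

### 3.2 Extraction of Linear Classifiers

Now let $\mathcal Z=\mathbb R^p\times[k]$, and let $\mathcal H$ be any family of classifiers
$$h_{w,b}(x,a)=\mathbb 1[\langle w,x\rangle\ge b_a],\qquad\|w\|_2=1,\quad b\in\mathbb R^k.$$
We may take $d=p+k$. Group-blind classifiers are those whose thresholds are all equal.

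**Assumption 3.1 (Smooth population).** For every $j$ and every group, each orthogonal projection of the feature vector onto a $j$-dimensional subspace has density at most $K^j$.

This holds for nondegenerate Gaussians, and for an arbitrary population whose features are perturbed by Gaussian noise. It also holds for independent features with bounded densities (Rudelson and Vershynin, 2015).

**Theorem 3.2 (Main theorem).** Under Assumption 3.1, consider any $\varepsilon$-accurate audit of arity $r$ and size $N$. Let $\gamma>0$, $\eta\in[1/N,1]$ and $\delta\in(0,1)$. There is an attacker that reads $O(d\log N+\log(1/\delta))$ transcripts and outputs a list $\mathcal L$ of unit vectors with
$$\log|\mathcal L|=O\Big(\log(rdN)+\frac{Kr\gamma}{\eta^2}\,d\log^2N\Big).$$
Call $h_{w,b}$ *exposed* if, on its transcripts, $\mathcal L$ contains a vector within distance $\eta$ of $w$ with probability at least $1-\delta$. Whenever $h_{w,b},h_{w,b'}\in\mathcal H$ satisfy
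$$\|b-b'\|_\infty\le\gamma\quad\text{and}\quad|\mu(h_{w,b})-\mu(h_{w,b'})|>2\varepsilon,$$
at least one of them is exposed. All implied constants are absolute.

Thus, among nearby thresholds, an audit can shield only those with essentially one value of the disparity.

**Corollary 3.2 (Every weight vector, most thresholds).** Fix $s>0$ and $\beta\in(0,1)$, and take $\gamma=4\varepsilon/(s\beta)$. Let $h_t=h_{w,b(t)}\in\mathcal H$ for $t$ in a bounded interval $I$ of length at least $\gamma$. Suppose that for all $t,t'\in I$,
$$\|b(t)-b(t')\|_\infty\le|t-t'|\quad\text{and}\quad|\mu(h_t)-\mu(h_{t'})|\ge s|t-t'|.$$
Then $h_t$ is exposed for all $t$ outside a set of measure at most $\beta|I|$. For constant $K,s,\beta,\eta$,
$$\log|\mathcal L|=O\big(\log(rdN)+r\varepsilon d\log^2N\big).$$

*Proof.* Cover $I$ by at most $2|I|/\gamma$ intervals of length $\gamma$. By Theorem 3.2, the unexposed parameters in each interval form a set of diameter at most $2\varepsilon/s$. ∎

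The slope condition says that there is something to audit. It holds, for example, when one lowers the threshold of the most favoured group through the bulk of a Gaussian score distribution.

Before the audit, specifying $w$ to constant resolution takes $\Theta(p)$ bits. If $r\ll1/(\varepsilon\log^2N)$ and $k=O(p)$, then apart from a logarithmic term only a vanishing fraction of these bits stays hidden. If $r\varepsilon d\log N=O(1)$, the list has polynomial size. The classifiers with weights in $\mathcal L$ form a class of VC dimension $O(k+\log|\mathcal L|)$, so few ordinary labels are needed to choose among them.

### 3.3 Optimality

Let $p\ge3$, and let two groups have feature laws $\mathcal N(0,I_p)$ and $\mathcal N(e_1,I_p)$. Write $x=(x_1,\tilde x)$ and consider the group-blind family
$$h_{u,t}(x)=\mathbb 1[x_1+\langle u,\tilde x\rangle\ge t],\qquad u\in\mathbb S^{p-2},\quad t\in[1,2].$$
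Here $w=(1,u)/\sqrt2$. With $\Phi$ the standard normal distribution function, the disparity is
$$\mu(t)=\Phi\big(t/\sqrt2\big)-\Phi\big((t-1)/\sqrt2\big).$$
On $[1,2]$, the quantity $-\mu'(t)$ lies between a positive constant and $1$. Corollary 3.2 therefore applies.

Draw $u$ uniformly. Consider any attacker that reads $q$ transcripts and outputs at most $L$ vectors. It *wins* if one of them is within $1/4$ of $w$.

**Theorem 3.3 (Matching protocols).** Let $2/\varepsilon$ be a positive integer. This family has $\varepsilon$-accurate audits with the following properties.

1. An audit of arity $2$ and size $N=O(\varepsilon^{-2})$. For every $t$, the attacker wins with probability at most $(N+1)^qL\,2^{2-p}$.
2. For any $\sigma\ge3$ and $\beta\in(0,1)$, an audit of arity $O(\sigma/(\beta\varepsilon))$ and size $O(\sigma/(\beta\varepsilon^2))$. For all $t$ outside a set of measure $\beta$, the attacker wins with probability at most $L\,2^{2-p}+qe^{-\sigma}$.
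3. If condition (1) is dropped, an audit of arity $1$ whose transcripts do not depend on $u$.

By part 1, an attacker with $L\le2^{p/2}$ can need $\Omega(d/\log N)$ transcripts, against the $O(d\log N)$ of Theorem 3.2. By part 2, the critical arity $1/\varepsilon$ cannot be raised by more than logarithmic factors, however large the dimension. By part 3, the restriction to individuals from the population is necessary.

## 4 Conclusion

For linear classifiers on smooth populations, small probes give no lasting information-theoretic confidentiality, whatever operator, coupling or noise is used (**Q1**). The critical arity is $\tilde\Omega(1/\varepsilon)$, and below it a model survives $\tilde O(d)$ audits. One instance attains both bounds (**Q2**). For every VC class, an audit discloses where the changes that it detects take place (**Q3**).

Three questions remain. We do not know whether the term $r\varepsilon d$ is necessary. We have not determined the critical arity for the family of all linear classifiers, which may exceed that of the subfamily in Section 3.3. Finally, our results leave room for protection against computationally bounded attackers.

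# Appendix

## A Proofs for General Classes

### A.1 Proof of Lemma 3.1

By Haussler (1995), for every probability measure and every $\alpha\in(0,1)$, a class of VC dimension at most $d$ contains an $\alpha$-cover, in disagreement probability, of size at most $e(d+1)(2e/\alpha)^d$. Let $\mathcal H_0$ be such a cover for $\bar{\mathcal D}$, with $\alpha=\kappa/(5N)$.

Given $h$, choose $h_0\in\mathcal H_0$ with $\bar{\mathcal D}(h\ne h_0)\le\alpha$. Audits of $h$ and $h_0$ can be coupled to agree until a probed individual falls in $\{h\ne h_0\}$. By (1), $\mathrm{TV}(\mathbb P_h,\mathbb P_{h_0})\le\kappa/5$.

Let $\mathcal E$ be the family of transcript events $\{P_f>P_{f'}\}$ with $f,f'\in\mathcal H_0$. Write $\|\nu\|_{\mathcal E}=\max_{E\in\mathcal E}|\nu(E)|$. By Hoeffding's inequality and a union bound, the empirical law $\hat{\mathbb P}$ of $O(1+D+\log(1/\delta))$ transcripts satisfies $\|\hat{\mathbb P}-\mathbb P_h\|_{\mathcal E}\le\kappa/5$ with probability at least $1-\delta$.

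Let $g\in\mathcal H_0$ minimize $\|\mathbb P_g-\hat{\mathbb P}\|_{\mathcal E}$. Then
$$\mathrm{TV}(\mathbb P_g,\mathbb P_{h_0})=\|\mathbb P_g-\mathbb P_{h_0}\|_{\mathcal E}\le2\|\mathbb P_{h_0}-\hat{\mathbb P}\|_{\mathcal E}\le4\kappa/5.$$
The triangle inequality finishes the proof. ∎

### A.2 Nodes at Which Two Proxies Separate

**Lemma A.1.** Let $h,h',\Delta$ be as in Theorem 3.1, and let $g,g'$ be proxies of $h,h'$ respectively. There is a probability distribution $\bar R$ on internal nodes, supported on those with $S_v\cap\Delta\ne\emptyset$, such that
$$\bar R(v)\le100\,\min\{P_g(v),P_{g'}(v)\}\,\ell_v(g,g').\tag{4}$$

*Proof.* **Step 1: A telescoping identity.** For models $f,f'$, let $G_{ff'}=\sqrt{P_fP_{f'}}$. At an internal node, let
$$R_{ff'}(v)=G_{ff'}(v)\,\ell_v(f,f')=G_{ff'}(v)-\sum_yG_{ff'}(vy).$$
Telescoping gives two facts.

First, the total mass of $R_{ff'}$ is $1-B$, where $B$ is the sum of $G_{ff'}$ over complete transcripts. This is the Hellinger affinity, which satisfies the standard inequalities
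$$1-B\le\mathrm{TV}(\mathbb P_f,\mathbb P_{f'})\le\sqrt{1-B^2}.$$

Second, the $R_{ff'}$-mass of any set of internal nodes is at most $\sum_{v\in\mathcal A}G_{ff'}(v)$, where $\mathcal A$ consists of the members of the set having no strict prefix in the set. A run meets $\mathcal A$ at most once. Hence $\sum_{v\in\mathcal A}P_f(v)$ is the $\mathbb P_f$-probability of meeting $\mathcal A$.

Write $R=R_{gg'}$ and $G=G_{gg'}$. Since $\mathrm{TV}(\mathbb P_g,\mathbb P_{g'})\ge0.8-2\kappa$, the total mass of $R$ is at least $0.39$. We now remove three kinds of nodes.

**Step 2: Nodes unbalanced between the proxies.** Where $P_{g'}>625P_g$, we have $G\le P_{g'}/25$. By the second fact, these nodes have $R$-mass at most $1/25$. The same holds with $g$ and $g'$ exchanged. Removing both sets costs at most $0.08$. On the remaining nodes,
$$G\le25\min\{P_g,P_{g'}\}.\tag{5}$$

**Step 3: Nodes where a proxy is unrepresentative.** Let $\mathcal A$ be the first nodes at which $P_h<P_g/4$. Then
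$$\tfrac34\sum_{\mathcal A}P_g\le\sum_{\mathcal A}(P_g-P_h)\le\kappa.$$
By Cauchy–Schwarz, $\sum_{\mathcal A}G\le\sqrt{4\kappa/3}<0.012$. Remove all nodes with $P_h<P_g/4$, and likewise all with $P_{h'}<P_{g'}/4$. This costs at most $0.024$. On the remaining nodes, (5) gives $G\le50\,G_{gh}$ and $G\le50\,G_{g'h'}$.

**Step 4: Nodes that miss $\Delta$.** If $S_v\cap\Delta=\emptyset$, then $M_v^h=M_v^{h'}$. By (3), $\ell_v(g,g')\le2\ell_v(g,h)+2\ell_v(g',h')$. At a remaining node of this kind,
$$R(v)\le100\big(R_{gh}(v)+R_{g'h'}(v)\big).$$
By the first fact, these nodes have total $R$-mass at most $200\kappa=0.02$. Remove them too.

The surviving mass is at least $0.39-0.08-0.024-0.02>1/4$. Let $\bar R$ be $R$ conditioned on the surviving nodes. Then (4) follows from (5). ∎

### A.3 Proof of Theorem 3.1

**Step 1: Domination.** Along any run, the losses $\ell_v(g,\pi)$ at the nodes with $\Lambda^g_\pi(v)\le8\lambda$ sum to at most $8\lambda+1\le9\lambda$. Hence $Q_{g,\pi}(A)$ is at most the $\mathbb P_g$-probability that some probed individual lies in $A$. Part 1 follows from (1).

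For part 2, it suffices to fix arbitrary proxies $g$ of $h$ and $g'$ of $h'$ and show that one of them locates $\Delta$. Indeed, if some proxy of $h$ fails to locate $\Delta$, then every proxy of $h'$ must do so. Let $\bar R$ be given by Lemma A.1.

**Step 2: A forecaster trained on common prefixes.** Draw $v_1,\dots,v_m$ independently from $\bar R$. For $0\le j\le m$, let $\pi_j(f)\propto\prod_{i\le j}P_f(v_i)$ on $\mathcal H_0$. By (4), each $\pi_j$ almost surely gives positive mass to both $g$ and $g'$. The product of the forecasts telescopes:
$$\prod_{j=1}^mP_{\pi_{j-1}}(v_j)=e^{-D}\sum_{f\in\mathcal H_0}\prod_{j=1}^mP_f(v_j)\ge e^{-D}\prod_{j=1}^mP_g(v_j).\tag{6}$$

For a fixed $\pi$, put $W_\pi(v)=\sqrt{P_g(v)P_\pi(v)}\,e^{\Lambda^g_\pi(v)}$. With $\ell=\ell_v(g,\pi)$,
$$\sum_yW_\pi(vy)=W_\pi(v)(1-\ell)e^{\ell}\le W_\pi(v).$$
So $W_\pi$ sums to at most $1$ at each depth, and to at most $N$ over all internal nodes.

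Let $X_j=W_{\pi_{j-1}}(v_j)/P_g(v_j)$. The node $v_j$ is independent of $\pi_{j-1}$, and $\bar R\le100P_g$. Therefore $\mathbb EX_j\le100N$. By the definition of $X_j$ and by (6),
$$\sum_{j=1}^m\Lambda^g_{\pi_{j-1}}(v_j)=\sum_{j=1}^m\ln X_j+\frac12\sum_{j=1}^m\ln\frac{P_g(v_j)}{P_{\pi_{j-1}}(v_j)}\le\sum_{j=1}^m\ln X_j+\frac D2.$$
By Jensen's inequality, the left side has expectation at most $m\lambda$. The same argument applies to $g'$.

Let $J$ be independent and uniform on $\{0,\dots,m-1\}$. By Markov's inequality, with probability at least $1/2$ the distribution $\pi=\pi_J$ satisfies
$$\mathbb E_{v\sim\bar R}\big[\Lambda^g_\pi(v)+\Lambda^{g'}_\pi(v)\big]\le4\lambda.\tag{7}$$

**Step 3: The forecaster errs on one of the two proxies.** Fix $\pi$ satisfying (7). Let $\mathcal V$ be the set of nodes in the support of $\bar R$ with $\Lambda^g_\pi(v)+\Lambda^{g'}_\pi(v)\le8\lambda$. Then $\bar R(\mathcal V)\ge1/2$, and every $v\in\mathcal V$ has $|S_v\cap\Delta|\ge1$. Using (3) and then (4),
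$$\begin{aligned}
Q_{g,\pi}(\Delta)+Q_{g',\pi}(\Delta)
&\ge\frac1{9\lambda r}\sum_{v\in\mathcal V}\min\{P_g(v),P_{g'}(v)\}\big(\ell_v(g,\pi)+\ell_v(g',\pi)\big)\\
&\ge\frac1{18\lambda r}\sum_{v\in\mathcal V}\min\{P_g(v),P_{g'}(v)\}\,\ell_v(g,g')\\
&\ge\frac{\bar R(\mathcal V)}{1800\,\lambda r}\ \ge\ 2\theta.
\end{aligned}$$
Thus for one of the two proxies, say $g$, the event $\{Q_{g,\pi_J}(\Delta)\ge\theta\}$ has probability at least $1/4$.

**Step 4: Change of measure.** This event depends only on $(J,v_1,\dots,v_J)$. Algorithm 1 draws each node with law $P_g(v)/N$, which by (4) is at least $\bar R(v)/(100N)$. Since $J\le m-1$, the event has probability at least $\frac14(100N)^{-(m-1)}=\xi$ under Algorithm 1. So $g$ locates $\Delta$. ∎

## B Proofs for Linear Classifiers

Define the slab $\Sigma(w,b)=\{(x,a):|\langle w,x\rangle-b_a|\le\gamma\}$.

### B.1 Few Slabs Are Heavy

**Lemma B.1.** Suppose Assumption 3.1 holds and $Q(A)\le\min\{1,N\bar{\mathcal D}(A)\}$ for all $A$. Let $\eta\le1$ and $160K\gamma/\eta^2\le\theta\le1$. Suppose the unit vectors $w_1,\dots,w_L$ are pairwise more than $\eta$ apart, and each has a slab $\Sigma_i=\Sigma(w_i,b^{(i)})$ with $Q(\Sigma_i)\ge\theta$. Then $L\le8N/\theta^2$.

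*Proof.* Suppose $L>8N/\theta^2$. Put $T=5/\eta$, and choose the integer $j\ge1$ with
$$T^{j-1}\le2N/\theta<T^j.$$
Then $T^{j-1}<\theta L/4$. Call a sequence $(i_1,\dots,i_j)$ *transversal* if each of its vectors is at distance at least $\eta/4$ from the span of the preceding ones. We bound
$$Z=\sum_{\text{transversal}}Q(\Sigma_{i_1}\cap\dots\cap\Sigma_{i_j})$$
in two ways.

**Step 1: Lower bound.** Let $n(z)$ count the slabs containing $z$. We have $\int n\,dQ\ge\theta L$, $n\le L$ and $Q(\mathcal Z)\le1$. So the set $\{n\ge\theta L/2\}$ has $Q$-mass at least $\theta/2$.

Consider the vectors $w_i$ within $\eta/4$ of a given subspace of dimension less than $j$. Their projections onto it lie in its unit ball and are pairwise more than $\eta/2$ apart. By comparison of volumes, there are at most $(1+4/\eta)^{j-1}\le T^{j-1}$ of them.

At a point with $n(z)\ge\theta L/2$, we can therefore build a transversal sequence of slabs containing $z$ with at least $\theta L/4$ choices at each step. Hence
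$$Z\ge\frac\theta2\Big(\frac{\theta L}4\Big)^j.$$

**Step 2: Upper bound.** Fix a transversal sequence and a group. Membership in all $j$ slabs confines the projection of $x$ onto the span of the $j$ vectors to a parallelepiped. Its volume is $(2\gamma)^j$ divided by the product of the successive distances to the preceding spans, so it is at most $(8\gamma/\eta)^j$. By Assumption 3.1 and the lower bound on $\theta$,
$$Z\le L^jN\Big(\frac{8K\gamma}\eta\Big)^j\le N\Big(\frac{\theta L}{4T}\Big)^j.$$

Together the two bounds give $T^j\le2N/\theta$, a contradiction. ∎

### B.2 Proof of Theorem 3.2

Put $\rho=Kr\gamma/\eta^2$ and $C_0=160\cdot7200$.

**Step 1: Choice of parameters.** Suppose first that $2C_0\rho\ln(100N)>1$. The attacker then outputs an $\eta$-net of the sphere. Its logarithmic size is at most $p\log(3/\eta)=O(d\log N)=O(\rho d\log^2N)$, and every model is exposed.

Otherwise take $m=1+\lfloor C_0\rho D\rfloor$. Each of the two terms of $\lambda$ is then at most $1/(2C_0\rho)$. Hence $\theta\ge160K\gamma/\eta^2$.

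**Step 2: The list.** The attacker computes $g$ by Lemma 3.1. Let $\mathcal W(g)$ be the set of unit vectors $w$ such that $g$ locates $\Sigma(w,b)$ for some $b$. The attacker outputs a maximal subset $\mathcal L\subseteq\mathcal W(g)$ whose members are pairwise more than $\eta$ apart. Every vector of $\mathcal W(g)$ is within $\eta$ of $\mathcal L$.

**Step 3: Its size.** Fix one located slab for each member of $\mathcal L$, and run Algorithm 1. The expected number of these slabs with $Q$-mass at least $\theta$ is at least $\xi|\mathcal L|$. By Theorem 3.1(1) and Lemma B.1, this number never exceeds $8N/\theta^2$. Therefore
$$|\mathcal L|\le32N\,(7200\,r\lambda)^2\,(100N)^{m-1}.$$
Since $\lambda=O(d\log N)$ and $m-1=O(\rho d\log N)$, this is the stated bound.

**Step 4: Exposure.** Let $h_{w,b}$ and $h_{w,b'}$ be as in the theorem. Their disagreement region is contained in $\Sigma(w,b)$. By (2) and Theorem 3.1(2), one of the two models has the property that each of its proxies $g$ locates this slab, so that $w\in\mathcal W(g)$. By Lemma 3.1, that model is exposed. ∎

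## C Proof of Theorem 3.3

**Step 1: Reflected pairs.** For a level $c\in[1,2]$, draw $U$ uniformly from $[-1,1]$ and, independently, $\tilde x\sim\mathcal N(0,I_{p-1})$. Form the pair
$$x=(c+U,\tilde x)\ \text{ in group 1},\qquad x'=(c-U,-\tilde x)\ \text{ in group 2}.$$
Both first coordinates lie in $[0,3]$. So the law of each member is at most an absolute constant times its group law. An audit that uses at most $n'$ such pairs therefore satisfies (1) with $N=O(n')$.

Let $X=U+\langle u,\tilde x\rangle$. Say that the pair *fires* if $h_{u,t}$ accepts both members. This happens exactly when $|X|\le c-t$. On $[-1,1]$, the density of $X$ is at least $(\Phi(2)-\Phi(0))/2>1/6$. Hence a pair fires with probability $0$ if $c\le t$, and with probability at least $(c-t)/3$ otherwise.

**Step 2: The sweep.** Go through the levels $c_i=1+i\varepsilon/2$, for $i=1,\dots,2/\varepsilon$, using $n\ge14/\varepsilon$ fresh pairs at each. Stop at the first level where a pair fires and report $\mu(c_i)$. If no pair fires, report $\mu(2)$.

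Almost surely the reported level is at least $t$. If $t+\varepsilon>2$, it is automatically within $\varepsilon$ of $t$. Otherwise some level lies in $[t+\varepsilon/2,t+\varepsilon]$, and the sweep passes that level with probability at most $e^{-n\varepsilon/6}<0.1$. Since $\mu$ is $1$-Lipschitz, the audit is $\varepsilon$-accurate.

**Step 3: Blind guessing.** For a fixed vector $w'$, the vectors $u$ with $\|w-w'\|\le1/4$ lie in a ball of radius less than $1/2$. They therefore lie in a spherical cap of angular radius $\pi/6$, whose measure is at most $\sin^{p-2}(\pi/6)=2^{2-p}$. A list chosen independently of $u$ wins with probability at most $L\,2^{2-p}$.

**Step 4: Part 1.** Take $n=\lceil14/\varepsilon\rceil$. Probe one pair at a time, asking for the AND of its two decisions, and stop at the first pair that fires. The arity is $2$ and the size is $N=O(\varepsilon^{-2})$.

Given the public randomness, a transcript takes at most $N+1$ values. Condition on the public randomness of all $q$ runs and on the attacker's coins, which are independent of $u$. The attacker then has at most $(N+1)^q$ possible lists. Step 3 and a union bound give the claim.

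**Step 5: Part 2.** Take $n=\lceil6\sigma/(\beta\varepsilon)\rceil$. Use a single probe of arity $2n$ at each level, asking whether any of its pairs fires. The size is $O(n/\varepsilon)$.

Outside a set of thresholds of measure $\beta$, the first level above $t$ exceeds $t$ by at least $\beta\varepsilon/2$. The sweep then stops at that level except with probability at most $e^{-n\beta\varepsilon/6}\le e^{-\sigma}$. So the joint law of $q$ transcripts is within total variation $qe^{-\sigma}$ of a law that does not depend on $u$. Step 3 gives the claim.

**Step 6: Part 3.** We have $h_{u,t}(ce_1)=\mathbb 1[c\ge t]$. Binary search over $c$ finds $t$ to within $\varepsilon$, and none of its answers depends on $u$. ∎
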